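\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{parskip,lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\risk}{\mathcal R}
\newcommand{\eqrisk}{\widetilde{\mathcal R}}
\newcommand{\frrisk}{\widetilde{\mathcal R}^{(0)}}
\newcommand{\optrisk}{\widetilde{\mathcal R}^{*}}
\newcommand{\gstar}{\widetilde\gamma^{*}}
\newcommand{\gmax}{\gamma_{\max}}
\newcommand{\bcrit}{b_{\mathrm{crit}}}
\newcommand{\W}{\mathcal W}

\title{\Large\textbf{A Short Proof of the Asymptotic Risk of Learning-Rate Schedules\\ in Slock's Model}}
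\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Colomban, Bach and Schaipp determined, with exact constants, the asymptotic risk of the last iterate of stochastic gradient descent (SGD) under Warmup-Stable-Decay (WSD) schedules, for least squares in Slock's model with power-law data. Their proof goes through $z$-transforms and a Tauberian theorem. We give a short proof from two elementary lemmas: one replaces a product by an exponential, and the other replaces a sum by an integral. The resulting estimates hold at finite horizon and uniformly over all stable base learning-rates, so the optimality of the tuned learning-rate follows in a few lines. The same estimates give error rates, cover the critical capacity exponent $\alpha=2$, and establish the critical batch size that those authors predicted.
\end{abstract}

\section{Introduction}

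A WSD schedule holds the step size constant and then lowers it linearly to zero \citep{zhai,hu}. For least squares with a power-law spectrum, the benefit of such a cooldown is understood up to constant factors \citep{li25,li26}. Comparing two cooldown lengths requires the constants as well. \citet{cbs} computed them in the discrete feature model of \citet{slock}. Their main theorem (Theorem~4.3 there) gives asymptotic equivalents of the bias and the variance of WSD. They go on to find the best base learning-rate (their Theorem~5.1) and the best cooldown length (their Corollary~5.2).

Their proof forms a generating series in the horizon $T$, finds its singular behavior by Euler--Maclaurin expansions and dominated convergence, and recovers the coefficients by a Tauberian theorem. Because the schedule changes with $T$, the Tauberian condition needs a separate comparison of two schedules with consecutive horizons. Linear decay is treated first, and the stable phase then needs a transform of its own. The conclusion concerns a fixed learning-rate $\gamma$. To tune $\gamma$, they derive the equivalents a second time along sequences $\gamma_T\to0$, and prove lower bounds on the variance in each regime to locate the minimizers.

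\paragraph{Summary and contributions.} We work at a single horizon and use none of these limit theorems. The proof has two steps.
\begin{enumerate}
\item In an eigendirection with eigenvalue $\lambda_i$, passing to continuous time changes the normalized variance by $O(\gamma\lambda_i)$, even when $\gamma$ is not small (Theorem~\ref{th:risk}). The stability condition says precisely that $\sum_i\gamma\lambda_i<2$. The total error is therefore bounded, while the main term diverges.
\item The main term is a sum over directions of an integral over time. For a capacity exponent $\alpha<2$ we sum first, and for $\alpha\ge2$ we integrate first.
\end{enumerate}
This proves Theorem~\ref{th:wsd}, which contains the main theorem of \citet{cbs} with the same hypotheses and constants. Its entire proof consists of Section~\ref{sec:risk} and Appendices~\ref{app:lemmas}--\ref{app:wsd}, and uses only calculus. Since the estimate is uniform in $\gamma$, tuning needs neither a second derivation nor separate variance lower bounds (Theorem~\ref{th:gamma}). It is also uniform in the batch size, which yields the critical batch size (Theorem~\ref{th:crit}).

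\paragraph{Setup.} The objective is $f(\theta)=\frac12\E[(x^\top\theta-y)^2]$, with labels $y=x^\top\theta_*+\varepsilon$. Parameters are sequences in $\mathbb R^{\mathbb N}$, written in the eigenbasis of the covariance, so that $\E[xx^\top]=\Lambda=\mathrm{Diag}(\lambda_1,\lambda_2,\dots)$. The eigenvalues are positive and summable. From a deterministic $\theta_0$ and i.i.d.\ samples $(x_t,y_t)$, SGD computes
\[
\theta_{t+1}=\theta_t-\gamma\eta_t\,(x_t^\top\theta_t-y_t)\,x_t,\qquad 0\le t<T.
\]
The quantity of interest is $\risk_T:=\E[f(\theta_T)]-f(\theta_*)$.

\paragraph{Learning-rate schedule.} We count steps from the end of training and write $\eta_{T-j}=h(j/T)$ for $1\le j\le T$. The constant schedule has $h\equiv1$. The WSD schedule with relative cooldown length $c\in(0,1]$, and no warmup, has
\[
h(u)=\min\{1,u/c\}.
\]
The number $cT$ need not be an integer.

\paragraph{Notations.} We write $X=O(Y)$ when $|X|\le CY$ over the whole stated range, for a constant $C$ that depends only on $c$ and on the exponents $\alpha,\beta$ below. In particular, $C$ never depends on $\gamma$, $T$ or the direction $i$. The notation $X\sim Y$ means $X/Y\to1$, and $\Gamma$ and $\zeta$ are the Gamma and Riemann zeta functions.

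\subsection{Slock's Model}

\begin{assumption}[Slock's Model]\label{as:slock}
The feature is $x=\pm\sqrt{\tr(\Lambda)}\,e_I$, where $(e_i)$ is the canonical basis, the sign is uniform, and $\mathbb P(I=i)=\lambda_i/\tr(\Lambda)$. The noise $\varepsilon$ has mean $0$ and variance $\sigma^2>0$. The sign, the index and the noise are independent.
\end{assumption}

Thus $x$ has one nonzero coordinate, $\E[x_i^2]=\lambda_i$, and $\E[x_i^4]=\tr(\Lambda)\lambda_i$.

\section{Related Work}

\paragraph{Exact equivalents.} The formulas proved here for $\alpha\neq2$ are due to \citet{cbs}, who follow the $z$-transform method of \citet{bach}. The argument closest to ours is their second derivation, in the lemma ``Equivalence of Risks''. It already compares products with exponentials and reads the bias as a Laplace integral. However, it builds on their first proof and has a relative error of order $\gamma$, so it does not give the theorem at fixed $\gamma$. Exact power-law constants for noiseless gradient dynamics were obtained by \citet{vy} and \citet{kb}. Sharp asymptotics for decay profiles indexed from the end of training, with exponent $1/2$ for a linear cooldown, also appear in Appendix~A.2 of \citet{rotation}.

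\paragraph{Least squares and optimal schedules.} Writing the variance as the integral of a forgetting kernel, with accumulated step size as the clock, is the viewpoint of \citet{li25}. In that framework, \citet{li26} find the orders of all three variance regimes, including the logarithm at $\alpha=2$, up to constant factors. Theorem~\ref{th:risk} is a version of this description for Slock's model that is accurate enough to retain the constants.

\paragraph{Occupancy problems.} Both of our tools are classical for infinite urn schemes \citep{karlin}. Inequality~\eqref{eq:poisson}, with equal factors, is the Poissonization bound used by \citet[Lemma~1]{ghp}. For integer $s$, the leading term in Lemma~\ref{lem:sum} is a case of their Proposition~17. \citet{hutter} compares sums with integrals in the same way to obtain learning curves for Zipf data. What we add is the error bound of Lemma~\ref{lem:product}, which vanishes at the end of the cooldown and thereby makes the variance errors summable.

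\paragraph{Cooldown length and batch size.} Linear decay is also favored by worst-case convex bounds \citep{defazio,schaipp}. The growth of the critical batch size with the sample budget is studied by \citet{zhang}.

\section{Computation of the Risk}\label{sec:risk}

\begin{assumption}[Stability]\label{as:stable}
The base learning-rate satisfies $0<\gamma<\gmax:=2/\tr(\Lambda)$.
\end{assumption}

Assumptions~\ref{as:slock} and~\ref{as:stable} are in force until Section~\ref{sec:batch}, which modifies the latter. Set
\[
g:=\gamma\tr(\Lambda),\qquad \rho_i:=\gamma\lambda_i,\qquad z_i:=T\rho_i,
\qquad\text{so that}\qquad \sum_i\rho_i=g<2.
\]
Since $x_t$ has one nonzero coordinate, the error $\delta_t:=\theta_t-\theta_*$ obeys
$\delta_{t+1,i}=(1-\gamma\eta_tx_{t,i}^2)\delta_{t,i}+\gamma\eta_t\varepsilon_tx_{t,i}$.
The noise is centered and independent of the rest, so $m_{t,i}:=\E[\delta_{t,i}^2]$ satisfies
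\begin{equation}\label{eq:rec}
m_{t+1,i}=\big[1-\rho_i\eta_t(2-g\eta_t)\big]m_{t,i}+\gamma^2\eta_t^2\sigma^2\lambda_i .
\end{equation}
The bracket lies in $[0,1]$, because it is the expectation of a square and $g\eta_t<2$. For $u\in[0,1]$, define
\[
a(u):=h(u)\big(2-gh(u)\big),\qquad A(u):=\int_0^ua,\qquad
P_i(u):=\prod_{1\le j\le uT}\big(1-\rho_i\,a(j/T)\big).
\]
Here $P_i(u)$ is the contraction over the last $\lfloor uT\rfloor$ steps. Unrolling \eqref{eq:rec} in $\risk_T=\frac12\sum_i\lambda_im_{T,i}$ gives $\risk_T=B_T+V_T$, with bias and variance
\begin{equation}\label{eq:BV}
B_T=\frac12\sum_i\lambda_im_{0,i}P_i(1),\qquad
V_T=\frac{\sigma^2}{2}\sum_i\rho_i^2\sum_{j=1}^Th\Big(\frac jT\Big)^2P_i\Big(\frac{j-1}T\Big).
\end{equation}

For WSD, $A(cx)=cx^2(1-gx/3)$ when $x\in[0,1]$, and $A$ has slope $2-g$ on $[c,1]$. The two constants of \citet{cbs} are values of this function:
\begin{equation}\label{eq:kappa}
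\kappa_1:=A(1)=2-c-g\Big(1-\frac{2c}3\Big),\qquad \kappa_2:=A(c)=c\Big(1-\frac g3\Big).
\end{equation}
From $a(0)=0$, $a'=2h'(1-gh)$ and $A(u)\ge A(cu)$ we get, for every $g\in[0,2]$,
\begin{equation}\label{eq:profile}
a\text{ is $\tfrac2c$-Lipschitz},\qquad 0\le a(u)\le\frac{2u}c,\qquad \frac{cu^2}3\le A(u)\le\frac{u^2}c .
\end{equation}
For the constant schedule, $\kappa_1:=A(1)=2-g$.

\begin{theorem}[Passage to Continuous Time]\label{th:risk}
For WSD, let $F(z):=z^2\int_0^1h(u)^2e^{-zA(u)}\,du$. For all $T\ge1$,
\[
P_i(1)=e^{-\kappa_1z_i}+O\big(T^{-1}e^{-cz_i/7}\big),\qquad
V_T=\frac{\sigma^2}{2T}\Big(\sum_iF(z_i)+O(1)\Big).
\]
\end{theorem}

This holds for every summable spectrum, with constants depending only on $c$. The proof is in Appendix~\ref{app:risk}. From now on we also impose the source and capacity conditions.

\begin{assumption}[Power Laws]\label{as:power}
For some $\alpha>1$ and $\beta,L,\Delta>0$, we have $\lambda_i=Li^{-\alpha}$ and $m_{0,i}=\Delta i^{-\beta}$ for all $i\ge1$.
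\end{assumption}

We write
\[
\omega:=1+\frac{\beta-1}\alpha,\qquad \xi:=\frac1\alpha-1,\qquad \tau:=L\gamma T .
\]
Then $z_i=\tau i^{-\alpha}$, $g=\zeta(\alpha)\tau/T$ and $\tau<2T$.

\section{Asymptotic Analysis}

For both schedules, the equivalent of the bias is
\[
\widetilde B_T:=\frac{L\Delta}{2\alpha}\,\Gamma(\omega)\,(\kappa_1\tau)^{-\omega}.
\]

\subsection{Constant Schedule}

\begin{theorem}\label{th:constant}
For the constant schedule, let $\widetilde V_T:=\sigma^2g/(4-2g)$. Whenever $\kappa_1\tau\ge1$,
\[
B_T=\widetilde B_T\big(1+O((\kappa_1\tau)^{-1/\alpha})\big),\qquad
V_T=\widetilde V_T\big(1+O((\kappa_1\tau)^{\xi})\big).
\]
\end{theorem}

At fixed $\gamma$, this gives Theorem~4.2 of \citet{cbs}. The proof is in Appendix~\ref{app:constant}.

\subsection{WSD Schedule}

For $1<\alpha<2$, define $\mathcal I_{\alpha,\gamma}:=\int_0^1x^{2\xi}(1-gx/3)^{\xi-1}dx$ and
\[
\W_\gamma(\alpha,c):=\frac1{2\alpha}\Big[\frac{\Gamma(-\xi)}{2-g}\big(\kappa_2^\xi-\kappa_1^\xi\big)+\Gamma(1-\xi)\,\mathcal I_{\alpha,\gamma}\,c^\xi\Big].
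\]

\begin{theorem}[Main Theorem]\label{th:wsd}
For WSD with $c\in(0,1]$, let
\[
\widetilde V_T:=\frac{\sigma^2}T\times
\begin{cases}
\W_\gamma(\alpha,c)\,\tau^{1/\alpha}&\text{if }1<\alpha<2,\\[3pt]
\frac{\sqrt\pi}{16}\,\sqrt{\tau/c}\;\log\tau&\text{if }\alpha=2,\\[3pt]
\frac{\sqrt\pi}{8}\,\zeta(\alpha/2)\sqrt{\tau/c}&\text{if }\alpha>2.
\end{cases}
\]
For all $T$ and all $\gamma\in(0,\gmax)$ such that $\tau=L\gamma T\ge2$,
\[
\frac{B_T}{\widetilde B_T}=1+O\big(\tau^{-1/\alpha}\big),\qquad
\frac{V_T}{\widetilde V_T}=1+
\begin{cases}
O\big(\tau^{-|1/\alpha-1/2|}\big)&\text{if }\alpha\ne2,\\
O(1/\log\tau)&\text{if }\alpha=2.
\end{cases}
\]
In particular, $B_T\sim\widetilde B_T$ and $V_T\sim\widetilde V_T$ whenever $\gamma T\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:wsd}. Theorem~4.3 of \citet{cbs} is the last assertion for fixed $\gamma$ and $\alpha\ne2$. The error exponent $|1/\alpha-1/2|$ is the one they anticipate when discussing their experiments.

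The constant $\W_\gamma$ is a single integral, which is why the two phases of the schedule need no separate analysis:
\begin{equation}\label{eq:W}
\W_\gamma(\alpha,c)=\frac{\Gamma(1-\xi)}{2\alpha}\int_0^1h(u)^2A(u)^{\xi-1}\,du .
\end{equation}
Indeed, the substitution $u=cx$ shows that $[0,c]$ contributes $c^\xi\mathcal I_{\alpha,\gamma}$ to the integral. The interval $[c,1]$, where $h=1$ and $A$ is affine, contributes $(\kappa_1^\xi-\kappa_2^\xi)/(\xi(2-g))$. Finally, $\Gamma(1-\xi)=-\xi\,\Gamma(-\xi)$. At $g=0$ the value is
\begin{equation}\label{eq:W0}
\W(\alpha,c):=\frac{\Gamma(-\xi)}{4\alpha}\Big[\frac{c^\xi}{1+2\xi}-(2-c)^\xi\Big]>0 .
\end{equation}
Let $A_0$ denote $A$ at $g=0$. Since $(1-g/2)A_0\le A\le A_0$, we have
\begin{equation}\label{eq:mono}
\kappa_1\le2-c,\qquad \W_\gamma\ge\W,\qquad\text{and}\qquad (\kappa_1,\W_\gamma)\to(2-c,\W)\ \text{ as }g\to0 .
\end{equation}

\section{Optimal Learning-Rate}\label{sec:gamma}

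Consider the constant schedule, for which we put $c=0$, or WSD with $\alpha\ne2$. Let $\eqrisk_T:=\widetilde B_T+\widetilde V_T$. Replacing $\kappa_1$, $\W_\gamma$ and $4-2g$ by their values at $g=0$ gives
\[
\frrisk_T(\gamma):=K_B\,\tau^{-\omega}+K_V\,\frac{\tau^v}T,\qquad K_B:=\frac{L\Delta}{2\alpha}\Gamma(\omega)(2-c)^{-\omega},
\]
with $v$ and $K_V$ as in Table~\ref{tab:v}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lcc@{}}
\toprule
\textbf{Schedule}&$v$&$K_V/\sigma^2$\\
\midrule
Constant&$1$&$\zeta(\alpha)/4$\\
WSD, $1<\alpha<2$&$1/\alpha$&$\W(\alpha,c)$\\
WSD, $\alpha>2$&$1/2$&$\sqrt\pi\,\zeta(\alpha/2)/(8\sqrt c)$\\
\bottomrule
\end{tabular}
\caption{Exponent and constant of the variance term.}\label{tab:v}
\end{table}

Differentiating in $\tau$ shows that $\frrisk_T$ is minimized at $\gstar_T:=\tau_*(T)/(LT)$, with value $\optrisk(T)$, where
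\begin{equation}\label{eq:star}
\tau_*(T):=\Big(\frac{\omega K_BT}{vK_V}\Big)^{\frac1{\omega+v}},\qquad
\optrisk(T):=\Big(1+\frac\omega v\Big)K_B\,\tau_*(T)^{-\omega}.
\end{equation}

\begin{theorem}[{\citealp[Theorem~5.1]{cbs}}]\label{th:gamma}
As $T\to\infty$,
\[
\inf_{0<\gamma<\gmax}\risk_T(\gamma)\sim\risk_T(\gstar_T)\sim\optrisk(T).
\]
\end{theorem}

The proof (Appendix~\ref{app:gamma}) uses the inequality $\eqrisk_T\ge\frrisk_T$, which holds for every stable $\gamma$. There is then no need to show that minimizers tend to zero.

\subsection{Cooldown Length}

The optimal risk has order $T^{-\omega/(\omega+v)}$. Within the WSD family, $c$ enters only through its prefactor.

\begin{corollary}[{\citealp[Corollary~5.2]{cbs}}]\label{cor:c}
For WSD with $\alpha\neq2$, $\optrisk(T)$ is strictly decreasing in $c\in(0,1]$. The best choice is thus $c=1$.
\end{corollary}

Appendix~\ref{app:c} deduces this from convexity after a change of variable.

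\section{Analysis with a Minibatch}\label{sec:batch}

Suppose each step averages $b$ independent gradients. Then $x_{t,i}^2$ is replaced by an average of $b$ copies, whose second moment is $\tr(\Lambda)\lambda_i/b+(1-1/b)\lambda_i^2$. Redefine $g:=\gamma\tr(\Lambda)/b$. Recursion~\eqref{eq:rec} holds with $\sigma^2/b$ in place of $\sigma^2$, and with
\[
g_i:=g+(1-1/b)\rho_i
\]
in place of $g$. Stability now means $g_1<2$, that is, $\gamma<\gmax(b):=2b/(\tr(\Lambda)+L(b-1))$. We form $\kappa_1$, $\kappa_2$, $\W_\gamma$, $\widetilde B_T$ and $\widetilde V_T$ with the new $g$ and with $\sigma^2/b$. The constants $K_B,K_V$ and the functions in \eqref{eq:star} are unchanged.

\begin{theorem}\label{th:batch}
For WSD, Theorem~\ref{th:wsd} holds for all $b\ge1$ and $\gamma\in(0,\gmax(b))$, with constants independent of $b$. For the constant schedule with $b$ and $\gamma$ fixed, $B_T\sim\widetilde B_T$ and $V_T\to\frac{\sigma^2}{2b}\sum_i\rho_i/(2-g_i)$. For fixed $b$ and each schedule of Table~\ref{tab:v}, the rate $\gamma=\tau_*(bT)/(LT)$ is asymptotically optimal, and its risk is equivalent to $\optrisk(bT)$.
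\end{theorem}

\citet{cbs} treat fixed $b$, and extrapolate heuristically to the threshold $\bcrit(N):=2N/\tau_*(N)$ for a budget of $N$ samples. Uniformity in $b$ confirms this threshold and gives the price of exceeding it.

\begin{theorem}[Critical Batch Size]\label{th:crit}
Consider WSD with $\alpha\ne2$. Let $T\to\infty$, let $b\ge1$ depend on $T$ arbitrarily, and put $N:=bT$ and $\chi:=\max\{1,b/\bcrit(N)\}$. Then
\[
\inf_{0<\gamma<\gmax(b)}\risk_T(\gamma)\sim\frac{v\chi^\omega+\omega\chi^{-v}}{v+\omega}\;\optrisk(N).
\]
\end{theorem}

The fraction equals $1$ at $\chi=1$ and increases strictly with $\chi$. Batching is therefore asymptotically free exactly when $\limsup b/\bcrit(N)\le1$. Both theorems are proved in Appendix~\ref{app:batch}.

\section{Limitations}

The argument uses the decoupling of coordinates in Slock's model. It does not address the side discussions of Gaussian features and iterate averaging in \citet{cbs}. The implied constants are not optimized, and they are not uniform as $c\to0$ or as $\alpha$ approaches $1$ or $2$.

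\section{Conclusion}

The exact asymptotic risk of WSD follows from two elementary comparisons at a single horizon. The stability condition bounds the total discretization error, and the two variance regimes correspond to the two orders of summation in the main term. One uniform estimate then serves for fixed learning-rates, tuned learning-rates and growing batches.

\appendix

\section{Proofs}

\subsection{Preliminary Lemmas}\label{app:lemmas}

For $p\in[0,1]$ we have $1-p^2\le e^p(1-p)\le1$. Also, $\prod_j(1-q_j)\ge1-\sum_jq_j$ for $q_j\in[0,1]$. Hence, for any finite family $p_j\in[0,1]$,
\begin{equation}\label{eq:poisson}
1-\sum_jp_j^2\ \le\ e^{\sum_jp_j}\prod_j(1-p_j)\ \le\ 1 .
\end{equation}

\begin{lemma}[Product to Exponential]\label{lem:product}
Consider WSD with $g\in[0,2]$. Let $\rho\in(0,2]$ and $z:=T\rho$, and suppose $p_j:=\rho\,a(j/T)\le1$ for $1\le j\le T$. Then, for $u\in[0,1]$,
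\[
\prod_{1\le j\le uT}(1-p_j)=e^{-zA(u)}+O\big(\rho u\,e^{-czu^2/6}\big).
\]
\end{lemma}

\begin{proof}
Compare $\frac1T\sum_{j\le uT}a(j/T)$ with $A(u)$. By \eqref{eq:profile}, each of the $\lfloor uT\rfloor$ full cells contributes an error of at most $2/(cT^2)$, and the leftover cell at most $2u/(cT)$. Moreover, $p_j\le2\rho u/c$ for $j\le uT$. Therefore
\[
\sum_{j\le uT}p_j=zA(u)+O(\rho u),\qquad \sum_{j\le uT}p_j^2=O(\rho u\cdot zu^2).
\]
Since $\rho u\le2$, inequality \eqref{eq:poisson} shows that the product is $e^{-zA(u)}\big[1+O(\rho u(1+zu^2))\big]$. Finally, $A(u)\ge cu^2/3$ gives $(1+zu^2)e^{-zA(u)}=O(e^{-czu^2/6})$.
\end{proof}

\begin{lemma}[Sum to Integral]\label{lem:sum}
Fix $s>1/\alpha$. For all $z>0$, with a constant depending on $s$ and $\alpha$,
\[
Z_s(z):=\sum_{i\ge1}(zi^{-\alpha})^se^{-zi^{-\alpha}}=\frac{\Gamma(s-1/\alpha)}\alpha\,z^{1/\alpha}+O\big(\min\{1,z^{1/\alpha}\}\big).
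\]
\end{lemma}

\begin{proof}
Let $\psi(x):=(zx^{-\alpha})^se^{-zx^{-\alpha}}$. The substitution $w=zx^{-\alpha}$ shows that $\int_0^\infty\psi$ is the stated main term. The function $\psi$ increases from $0$ to $(s/e)^s$ and then decreases to $0$. Thus
$|\sum_i\psi(i)-\int_0^\infty\psi|\le\int_0^\infty|\psi'|=2(s/e)^s$.
For $z\le1$, use instead $0\le Z_s(z)\le\zeta(\alpha s)z^s\le\zeta(\alpha s)z^{1/\alpha}$.
\end{proof}

\subsection{Passage to Continuous Time (Theorem~\ref{th:risk})}\label{app:risk}

\begin{proof}
The first claim is Lemma~\ref{lem:product} at $u=1$, because $\rho_i=z_i/T$ and $ze^{-cz/6}=O(e^{-cz/7})$.

For the variance, put $h_T(u):=h(\lceil uT\rceil/T)$. The sum over $j$ in \eqref{eq:BV} is the integral of a step function:
\[
V_T=\frac{\sigma^2}{2T}\sum_iz_i^2\int_0^1h_T(u)^2P_i(u)\,du .
\]
We have $h^2=O(u^2)$ and $h_T^2-h^2=O(u/T+1/T^2)$. Lemma~\ref{lem:product}, which also gives $P_i(u)=O(e^{-cz_iu^2/6})$, yields
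\[
h_T^2P_i-h^2e^{-z_iA}=h^2\big(P_i-e^{-z_iA}\big)+(h_T^2-h^2)P_i
=O\Big(\Big(\rho_iu^3+\frac uT+\frac1{T^2}\Big)e^{-cz_iu^2/6}\Big).
\]
For each fixed $k\ge0$, scaling gives
\begin{equation}\label{eq:gauss}
\int_0^\infty u^ke^{-czu^2/6}\,du=O\big(z^{-(k+1)/2}\big).
\end{equation}
Since $z_i=T\rho_i$ and $\rho_i\le2$, it follows that
\[
z_i^2\int_0^1h_T^2P_i\,du-F(z_i)=O\Big(\rho_i+\frac{z_i}T+\frac{z_i^{3/2}}{T^2}\Big)=O(\rho_i).
\]
Sum over $i$ and use $\sum_i\rho_i<2$.
\end{proof}

\subsection{WSD Schedule (Theorem~\ref{th:wsd})}\label{app:wsd}

\begin{proof}
\textbf{Bias.} Lemma~\ref{lem:sum} with $s=1+\beta/\alpha=\omega+1/\alpha$ reads
\begin{equation}\label{eq:laplace}
\sum_ii^{-\alpha-\beta}e^{-zi^{-\alpha}}=z^{-\omega}\Big(\frac{\Gamma(\omega)}\alpha+O\big(\min\{1,z^{-1/\alpha}\}\big)\Big).
\end{equation}
Insert the estimate of $P_i(1)$ from Theorem~\ref{th:risk} into \eqref{eq:BV}, and apply \eqref{eq:laplace} at $z=\kappa_1\tau$ and at $z=c\tau/7$. As $c/3\le\kappa_1\le2$, this gives $B_T/\widetilde B_T=1+O(\tau^{-1/\alpha}+1/T)$. The last term is absorbed because $1/T<2/\tau$.

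\textbf{Variance for $1<\alpha<2$.} By Theorem~\ref{th:risk}, it remains to estimate $\sum_iF(z_i)$. We sum first, all terms being nonnegative, and apply Lemma~\ref{lem:sum} with $s=2$. Since $h/A=O(1/u)$ and $A=O(u^2)$ by \eqref{eq:profile},
\begin{align*}
\sum_iF(z_i)&=\int_0^1\frac{h^2}{A^2}\,Z_2(\tau A)\,du\\
&=\frac{\Gamma(1-\xi)}\alpha\,\tau^{1/\alpha}\int_0^1h^2A^{\xi-1}\,du
+O\Big(\int_0^\infty\min\{1,(\tau u^2)^{1/\alpha}\}\frac{du}{u^2}\Big).
\end{align*}
The first term is $2\W_\gamma\tau^{1/\alpha}$ by \eqref{eq:W}. The last integral equals $\sqrt\tau\int_0^\infty\min\{1,w^{2/\alpha}\}w^{-2}dw$, which is $O(\sqrt\tau)$ because $\alpha<2$. As $\W_\gamma\ge\W>0$, the relative error is $O(\tau^{1/2-1/\alpha})$.

\textbf{Variance for $\alpha\ge2$.} We integrate first, and compare $F(z)=z^2\int_0^1h^2e^{-zA}\,du$ with
\[
z^2\int_0^\infty(u/c)^2e^{-zu^2/c}\,du=\frac{\sqrt\pi}4\sqrt{z/c}.
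\]
On $[0,c]$ we have $h=u/c$ and $0\le u^2/c-A(u)=O(u^3)$, so the two integrands differ by $O(zu^5e^{-czu^2/3})$. On $(c,\infty)$, each of them is at most $(u/c)^3e^{-czu^2/3}$, the first being extended by zero beyond $1$. By \eqref{eq:gauss}, the total difference is $z^2\,O(z\cdot z^{-3}+z^{-2})=O(1)$. Using also $0\le F(z)\le z^2$ when $z\le1$, we obtain
\[
F(z)=\frac{\sqrt\pi}4\sqrt{z/c}+O\big(\min\{1,\sqrt z\}\big)\qquad(z>0).
\]
If $\alpha>2$, then $\sum_i\min\{1,\sqrt{z_i}\}\le\int_0^\infty\min\{1,\sqrt\tau\,x^{-\alpha/2}\}\,dx=O(\tau^{1/\alpha})$. Hence
\[
\sum_iF(z_i)=\frac{\sqrt\pi}4\,\zeta(\alpha/2)\sqrt{\tau/c}+O(\tau^{1/\alpha}).
\]
If $\alpha=2$, the indices $i\le\sqrt\tau$ contribute $\frac{\sqrt\pi}8\sqrt{\tau/c}\,\log\tau+O(\sqrt\tau)$, and the others at most $\sum_{i>\sqrt\tau}\tau^2i^{-4}=O(\sqrt\tau)$. In both cases, Theorem~\ref{th:risk} gives the claim.
\end{proof}

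\subsection{Constant Schedule (Theorem~\ref{th:constant})}\label{app:constant}

\begin{proof}
Here $P_i(1)=(1-p_i)^T$ with $p_i:=\kappa_1\rho_i\in[0,1]$. By \eqref{eq:poisson},
\begin{equation}\label{eq:const}
(1-p_i)^T=e^{-Tp_i}\big(1+O(Tp_i^2)\big)=e^{-Tp_i}+O\big(T^{-1}e^{-Tp_i/2}\big).
\end{equation}
Since $Tp_i=\kappa_1\tau i^{-\alpha}$ and $T\ge Tp_1=\kappa_1\tau$, the bias follows from \eqref{eq:laplace}. Summing the geometric series in \eqref{eq:BV} gives
\[
V_T=\frac{\sigma^2}{2(2-g)}\sum_i\rho_i\big(1-(1-p_i)^T\big).
\]
Thus $0\le1-V_T/\widetilde V_T\le\sum_ii^{-\alpha}e^{-Tp_i}=O((\kappa_1\tau)^\xi)$, by Lemma~\ref{lem:sum} with $s=1$.
\end{proof}

\subsection{Optimal Base Learning-Rate (Theorem~\ref{th:gamma})}\label{app:gamma}

\begin{proof}
We have $\eqrisk_T\ge\frrisk_T$ for every stable $\gamma$, and their ratio tends to $1$ as $g\to0$, uniformly in $T$. This is immediate for the constant schedule and follows from \eqref{eq:mono} for WSD.

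\textbf{Upper bound.} Since $\omega+v\ge\omega+1/\alpha>1$, we have $\tau_*(T)\to\infty$ and $\tau_*(T)/T\to0$. So $\gstar_T$ is eventually stable, and $g\to0$ along it. Theorems~\ref{th:constant} and~\ref{th:wsd} give $\risk_T(\gstar_T)\sim\optrisk(T)\to0$.

\textbf{Lower bound.} Choose stable rates $\gamma_T$ with $\risk_T(\gamma_T)\le\inf_\gamma\risk_T(\gamma)+\optrisk(T)/T$. Then $B_T\to0$, and this forces $\kappa_1\tau\to\infty$. Indeed,
\[
P_i(1)\ge1-z_i\max a=1-O(\kappa_1\tau i^{-\alpha}).
\]
If $\kappa_1\tau$ were bounded along a subsequence, some fixed $i$ would have $P_i(1)\ge1/2$ along it, and hence $B_T\ge\lambda_im_{0,i}/4$. The two theorems therefore apply to $\gamma_T$, and
\[
\risk_T(\gamma_T)\sim\eqrisk_T(\gamma_T)\ge\frrisk_T(\gamma_T)\ge\optrisk(T).\qedhere
\]
\end{proof}

\subsection{Optimal Cooldown Length (Corollary~\ref{cor:c})}\label{app:c}

\begin{proof}
By \eqref{eq:star}, $\optrisk(T)$ depends on $c$ through a positive power of $K_V(2-c)^{-v}$. For $\alpha>2$, this quantity is proportional to $(c(2-c))^{-1/2}$, which decreases strictly on $(0,1]$.

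For $\alpha<2$, put $r:=-\xi\in(0,1/2)$ and $w:=c/(2-c)\in(0,1]$, which increases with $c$. By \eqref{eq:W0} and $2/(2-c)=1+w$, the quantity is a positive multiple of
\[
\phi(w):=(1+w)(w^{-r}-1+2r).
\]
Now $\phi'(1)=0$, and $\phi''(w)=rw^{-r-2}\big(1+r-(1-r)w\big)>0$ on $(0,1]$. Hence $\phi'<0$ on $(0,1)$.
\end{proof}

\subsection{Minibatch Analysis (Theorems~\ref{th:batch} and~\ref{th:crit})}\label{app:batch}

Here $P_i$ is formed with $g_i$, while $A$ is formed with $g$. The condition $g_1<2$ implies $g\le g_i<2$ and $\rho_1\le g_1<2$. In particular, $\tau<2T$ and $\sum_i\rho_i<2\zeta(\alpha)$. The bracket in \eqref{eq:rec} still lies in $[0,1]$, and $\frrisk_T$ becomes $K_B\tau^{-\omega}+K_V\tau^v/(bT)$.

\begin{proof}[Proof of Theorem~\ref{th:batch}]
\textbf{WSD.} Let $A_i$ be $A$ with $g_i$ in place of $g$. Then $0\le A-A_i\le\rho_i\int_0^uh^2=O(\rho_iu^3)$ and $A_i\ge cu^2/3$, so
\[
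e^{-z_iA_i(u)}-e^{-z_iA(u)}=O\big(\rho_iz_iu^3e^{-cz_iu^2/3}\big)=O\big(\rho_iu\,e^{-cz_iu^2/6}\big).
\]
Lemma~\ref{lem:product}, applied with $g_i$, therefore still gives $P_i(u)=e^{-z_iA(u)}+O(\rho_iu\,e^{-cz_iu^2/6})$. Appendices~\ref{app:risk} and~\ref{app:wsd} use nothing else about $P_i$. They apply with the bound $\sum_i\rho_i<2\zeta(\alpha)$, which does not involve $b$.

\textbf{Constant schedule.} Suppose $g_1\le2-\epsilon$, and let the implied constants depend on $\epsilon>0$. For $p_i:=(2-g_i)\rho_i$ we have $Tp_i\ge\epsilon z_i$ and $0\le\kappa_1z_i-Tp_i\le z_i^2/T$. So \eqref{eq:const} gives $P_i(1)=e^{-\kappa_1z_i}+O(T^{-1}e^{-\epsilon z_i/2})$, and \eqref{eq:laplace} gives $B_T\sim\widetilde B_T$ as $\tau\to\infty$. Moreover,
\[
V_T=\frac{\sigma^2}{2b}\sum_i\frac{\rho_i}{2-g_i}\big(1-P_i(1)\big).
\]
Dropping the terms $P_i(1)$ causes a relative error $O(\sum_ii^{-\alpha}e^{-\epsilon z_i})=O(\tau^\xi)$.

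\textbf{Tuning at fixed $b$.} For the constant schedule, the last step alone gives $V_T\ge\sigma^2\rho_1^2/(2b)$. A vanishing risk thus forces $\gamma\to0$, and we may take $\epsilon=1$. For both schedules, Appendix~\ref{app:gamma} now applies with $\tau_*(bT)$ and $\optrisk(bT)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:crit}]
The stable range is $0<\tau<\tau_{\max}:=2N/(\zeta(\alpha)+b-1)$, and $\tau_{\max}\ge2T/\zeta(\alpha)\to\infty$. The function $\Phi(\tau):=K_B\tau^{-\omega}+K_V\tau^v/N$ decreases up to $\tau_*:=\tau_*(N)$ and increases afterwards. Its infimum over the stable range is therefore $\Phi(\hat\tau)$, where $\hat\tau:=\min\{\tau_*,\tau_{\max}\}\to\infty$. Since $\hat\tau\le\tau_*$, we have $\Phi(\hat\tau)\le(1+\omega/v)K_B\hat\tau^{-\omega}\to0$.

At the stable value $\tau=(1-1/T)\hat\tau$, we have $g=\zeta(\alpha)\tau/N\le\zeta(\alpha)\tau_*/N\to0$. Theorem~\ref{th:batch} and \eqref{eq:mono} then give $\risk_T\sim\Phi(\hat\tau)$. Conversely, $P_i(1)\ge1-2\tau i^{-\alpha}$ shows, as in Appendix~\ref{app:gamma}, that every stable sequence with vanishing risk has $\tau\to\infty$. Along such a sequence, $\risk_T\sim\eqrisk_T\ge\Phi(\tau)\ge\Phi(\hat\tau)$. Hence $\inf_\gamma\risk_T\sim\Phi(\hat\tau)$.

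Finally, $\tau_*/\hat\tau=\max\{1,(b+\zeta(\alpha)-1)/\bcrit(N)\}\sim\chi$, because $\bcrit(N)\to\infty$. The identity $K_V\tau_*^v/N=(\omega/v)K_B\tau_*^{-\omega}$ gives
\[
\Phi(\hat\tau)\sim\Phi(\tau_*/\chi)=\frac{v\chi^\omega+\omega\chi^{-v}}{v+\omega}\;\optrisk(N).\qedhere
\]
\end{proof}

\end{document}
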